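# On the Convergence of Error Reduction from a Random Start for Signals with Known Random Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error reduction, the alternating projection method of Gerchberg, Saxton and Fienup, is the classical algorithm for recovering a signal from its Fourier magnitudes and its support. We prove that it converges from a random start, given a single unmasked Fourier magnitude pattern, when the support is known and uniformly random. The signal is real and has length $n$. Its $k\ge \mathrm{polylog}(n)$ values are fixed independently of the support and are arbitrary, subject to a polylogarithmic peak-to-average ratio.**

**With high probability, the unmodified algorithm recovers such a signal if $k\le n^{3/4}/\mathrm{polylog}(n)$. The range extends to $k\le n/\mathrm{polylog}(n)$ if the signal is nonnegative, or if small denominators are thresholded during the first $O(\log n)$ iterations. After $O(\log n)$ iterations the error decays geometrically to a constant multiple of the noise level, for bounded noise of inverse polylogarithmic relative size. We also prove that for $k\le \sqrt n/\mathrm{polylog}(n)$ the algorithm fails on an open set of starting points.**

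***Index Terms*—Phase Retrieval, Error Reduction, Random Initialization, Sparse Signals, Universality**

## I. Introduction

Detectors in crystallography, astronomy and optics record the magnitude of a Fourier transform and lose its phase. The classical remedy is an iteration due to Gerchberg and Saxton [1] and Fienup [2]. One transforms the current estimate, imposes the measured magnitudes, transforms back, and erases everything outside the support. This is known as error reduction (ER).

For Fourier data, little is proved about when ER reaches the true signal. It is identified as a nonconvex alternating projection method in [3]. Local convergence is studied in [4], convergence to critical points in [5], and local convergence with random masks in [6]. Stagnation is well documented [7], and is related to the geometry of the support in [8].

Global guarantees have been obtained by replacing the Fourier transform with $n$ independent Gaussian measurements of a vector of length $k$. Spectral initializations are treated in [9] and [10]. For a random start, [11] proves convergence when $n\ge k^{3/2}\mathrm{polylog}(n)$, and [12] treats gradient descent on a smooth loss. These arguments rely on the independence of the measurement vectors, which the rows of a DFT matrix do not have.

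Jaganathan, Oymak and Hassibi [13] isolated a model in which the measurements are ordinary Fourier magnitudes and the support is known and random. Using pairs of locations whose difference occurs only once, they proved uniqueness and, for Gaussian values, exactness of a semidefinite relaxation when $k=O(n^{1/2-\epsilon})$. Their noise guarantee in [14], which includes support recovery, requires $k=O(n^{1/4-\epsilon})$. Recently, [15] proved generic local stability on random supports up to $k=O(n^{1-\epsilon})$. Its quantitative local bounds, and its global bounds for nonnegative signals, hold for $k=O(\sqrt n)$.

In this paper, we show that ER itself solves the problem of [13], well beyond $\sqrt n$. Suppose that $k\ge\mathrm{polylog}(n)$, that the values are real and fixed before the locations are drawn, and that none exceeds their root mean square by more than a polylogarithmic factor. Start from independent $N(1,1)$ entries. Theorem IV.1 gives geometric convergence with high probability, stable under small bounded noise, in each of the following cases:

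- (a) unmodified ER, arbitrary signs, and $k\le n^{3/4}/\mathrm{polylog}(n)$;
- (b) unmodified ER, a signal whose mean is not too small (for example, a nonnegative signal), and $k\le n/\mathrm{polylog}(n)$;
- (c) ER with a threshold on the denominators during the first $\lceil 3\log n\rceil$ iterations, arbitrary signs, and $k\le n/\mathrm{polylog}(n)$.

Cases (a) and (c) include the Gaussian values of [13]. We are not aware of a published guarantee of this kind for unmasked Fourier data. The requirement $n\ge k^{4/3}\mathrm{polylog}(n)$ in (a) is also weaker than the requirement of [11] for Gaussian measurements.

The proof has two parts. The first shows that matrices built from nonlinear functions of the Fourier data are close in operator norm to their Gaussian expectations. Universality of a related kind was proved for linearized message passing in [16]. This part lets us compare ER with a two-dimensional recursion, as is done for Gaussian measurements in [11] and [12].

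That comparison is far too coarse to follow an initial correlation of order $k^{-1/2}$, and the ER map is discontinuous. In the second part, we restrict a smoothed map to a set on which it is Lipschitz and extend it to the whole space, a device familiar from concentration of measure. The extended dynamics obeys small-ball estimates, and these show that the true iterates follow it until they become correlated with the signal.

Section II describes the model and the algorithm. Section III proves the comparison with Gaussian measurements, and Section IV proves convergence. Section V exhibits stagnation and lists what remains open.

## II. Problem Setup

Let $\Gamma$ be $\mathbb Z_n$ or, for images and volumes, a product of two or three cyclic groups with $n$ elements in total. Its characters are denoted by $\chi_s(\omega)$. On $\mathbb Z_n$, $\chi_s(\omega)=e^{-2\pi i s\omega/n}$.

The signal takes fixed values $x=(x_1,\dots,x_k)\in\mathbb R^k$ at known locations $s_1,\dots,s_k$, which are drawn uniformly from $\Gamma$ without replacement. Define

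$$(Au)_\omega=\sum_{j=1}^k u_j\chi_{s_j}(\omega),\qquad z=Ax,\qquad p=k/n. \tag{1}$$

We write $\operatorname{avg}$ for the mean over $\omega$, and $\|f\|^2=\operatorname{avg}|f|^2$ for functions of frequency. Vectors in $\mathbb R^k$ carry the Euclidean norm, $\hat u=u/\|u\|$, and matrices carry the operator norm.

Identifying $\mathbb C$ with $\mathbb R^2$ makes each row $A_\omega$ a real $2\times k$ matrix. The adjoint $A^*f=\operatorname{avg}A_\omega^Tf_\omega$ is the real part of the inverse DFT restricted to the support, and $A^*A=I$.

Throughout, $C$ denotes absolute constants which may change from line to line, $C_0$ is a sufficiently large constant, and $n$ is sufficiently large. We normalize $\|x\|=1$ and assume that, for some $L\ge\log n$,

$$L^{C_0}\le k\le nL^{-C_0},\qquad \max_j|x_j|\le L/\sqrt k. \tag{2}$$

Normalized Gaussian values satisfy the second condition with high probability for $L=\log n$. The measured magnitudes $b_\omega\ge0$ are called *admissible* if

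$$\nu:=\big\|\,b-|z|\,\big\|\le L^{-C_0},\qquad \max_\omega\big|\,b_\omega-|z_\omega|\,\big|\le L. \tag{3}$$

The noise may depend on the signal and on the locations.

For $\tau\ge0$, let

$$\Psi_\tau(b,w)=\frac{b\,w}{\max(|w|,\tau)},\qquad T_\tau(u)=A^*\Psi_\tau(b,A\hat u), \tag{4}$$

where $\Psi_\tau$ acts on each frequency separately and $\Psi_0(b,0)=b$. *Error reduction* is the iteration $u_{t+1}=T_0(u_t)$. Put $N=\lceil3\log n\rceil$. *Guarded error reduction* uses $T_{\sqrt p}$ for $t<N$ and $T_0$ afterwards. An iteration costs two FFTs.

The start $u_0$ has independent $N(1,1)$ entries and is drawn after the data are fixed. Its mean fixes the sign at frequency zero. If $x$ has mean zero, the correlation between $u_0$ and $x$ is of order $k^{-1/2}$.

## III. Gaussian Behavior of a Random Support

### A. Basic Properties of the Support

The following facts are standard, and are derived in the Appendix.

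**Lemma III.1.** *Let $W$ be a uniformly random subset of $\Gamma$ of a fixed size between $L^5$ and $n/10$. Each of the following holds with probability at least $1-1/n$.*

*(i) For all weights $\mu_\omega\ge0$ and all $f$ in the complex span of $\{\chi_s:s\in W\}$,*

$$\operatorname{avg}\mu|f|^2\le C\Big(L^4\operatorname{avg}\mu+\frac{|W|}{n}\max\mu\Big)\|f\|^2. \tag{5}$$

*(ii) Every equation $s+s'=d$, and every equation $s-s'=d$ with $d\ne0$, has at most $C(|W|^2/n+L)$ solutions in $W^2$.*

*(iii) For a fixed unit vector $v\in\mathbb R^k$, $|(Av)_\omega|\le L$ for all $\omega\ne0$.*

We call the locations *good* if (5) holds for $W=\{s_1,\dots,s_k\}$ and (iii) holds for both $v=x$ and $v=\bar{\mathbf 1}:=(1,\dots,1)/\sqrt k$. For good locations, the Cauchy–Schwarz inequality gives

$$|f_\omega|\le\mu_\omega|(Ah)_\omega|\ \text{ for all }\omega\quad\Longrightarrow\quad\|A^*f\|\le C\big(L^4\operatorname{avg}\mu+p\max\mu\big)\|h\|. \tag{6}$$

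### B. Comparison with Gaussian Measurements

Let $G$ be a $2\times k$ matrix with independent $N(0,1/2)$ entries, that is, one complex Gaussian measurement. Call $H:\mathbb C^2\to\mathbb R^{2\times2}$ *equivariant* if $H(Oz,Ow)=OH(z,w)O^T$ for every planar rotation $O$. Let $\|H\|_{BL}$ be the larger of its supremum norm and its Lipschitz constant. Define the *discrepancy*

$$D(u)=\sup_H\Big\|\operatorname{avg}A_\omega^TH(A_\omega x,A_\omega u)A_\omega-E\,G^TH(Gx,Gu)G\Big\|, \tag{7}$$

where the supremum is over equivariant $H$ with $\|H\|_{BL}\le1$. We abbreviate the first matrix as $A^*HA$. For good locations, (6) with $\mu=\min(2,|A(u'-u)|)$ gives

$$D(u')\le D(u)+C\big(L^4\|u'-u\|+p\big). \tag{8}$$

The difficulty in bounding $D$ is that the same locations determine both $H$ and the matrix $A$ around it. To separate the two roles, we draw the locations in two stages. First draw a random window $W$ of $mk$ points, split at random into blocks $W_1,\dots,W_k$ of size $m$. Then choose $s_j\in W_j$ uniformly and independently. The resulting locations have the required distribution. Let $E'$ denote expectation over the second stage.

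We also add a uniform angle $\theta$ to the frequency variable. The functions $\chi_{(s,l)}(\omega,\theta)=\chi_s(\omega)e^{il\theta}$, with $(s,l)\in\Gamma\times\mathbb Z$, form an orthonormal basis. Put

$$a_j=(s_j,1),\qquad V=\{\pm(s,1):s\in W\}.$$

Let $\Delta$ be the largest number of representations of a nonzero element as a difference of two elements of $V$.

For $c\in\mathbb C^k$, let $\phi=\operatorname{Re}\sum_jc_j\chi_{a_j}$ and $\gamma=e^{-\|c\|^2/4}$. Denote the coefficients of $\phi$ and $e^{i\phi}$ in the above basis by $\phi_d$ and $q(d)$. Define a scalar, a vector and a matrix, with indices $a,a'\in V$, by

$$F_0=q(0)-\gamma,\qquad F_1(a)=q(a)-i\gamma\phi_a,$$

$$F_2(a,a')=q(a-a')-\gamma1_{a=a'}+\gamma\phi_a\phi_{-a'}.$$

We will use the matrix Efron–Stein inequality [17, Theorem 4.2], applied to the Hermitian dilation. Let $F$ be a bounded matrix function of independent variables, with at most $n$ rows and $n$ columns. Let $Y_j$ be the change in $F$ when variable $j$ is resampled, and let $E_j$ average over the new value. Write $[X]=(E\|X\|^{2\ell})^{1/2\ell}$ with $\ell=\lceil\log n\rceil$. Then

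$$[F-EF]\le C\sqrt L\,[v(F)],\qquad v(F)^2=\max\Big(\Big\|\sum_jE_jY_jY_j^*\Big\|,\Big\|\sum_jE_jY_j^*Y_j\Big\|\Big). \tag{9}$$

**Lemma III.2.** *Fix a window satisfying (5). Suppose that $B\ge1$, $\|c\|\le B$ and $\max_j|c_j|\le BL/\sqrt k$. Then*

$$E'\|F_2\|\le CB^5L^5\varepsilon,\qquad\text{where }\ \varepsilon=m^{-1/2}+mp+L\sqrt{\Delta/k}.$$

*Proof:* Note that $\Delta\max_j|c_j|^2\le B^2\varepsilon^2$. We first bound the means. Let $\psi_j=\operatorname{Re}c_j\chi_{a_j}$. A second order expansion gives, pointwise,

$$\Big|E'e^{i\psi_j}-e^{iE'\psi_j-|c_j|^2/4}\Big|\le C|c_j|^2\big(|E'\chi_{a_j}|+|E'\chi_{2a_j}|+|c_j|\big).$$

The functions $E'\chi_{a_j}$ and $E'\chi_{2a_j}$ have norm at most $\sqrt{8/m}$, since doubling is at most eight-to-one on $\Gamma$. The blocks are disjoint, so $\|E'\phi\|\le B/\sqrt m$. Both terms on the left above have modulus at most one. Comparing their products over $j$ therefore yields

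$$\|E'e^{i\phi}-\gamma\|\le CB^3\varepsilon.$$

This bounds $E'F_0$ and, because $0\notin V$, also $E'F_1$.

A function with spectrum in $V$ has the form $e^{i\theta}f_++e^{-i\theta}\overline{f_-}$, where $f_\pm$ have spectrum in $W$. Hence (5) shows that multiplication by $E'e^{i\phi}-\gamma$, compressed to such functions, has norm at most $CB^3L^4\varepsilon$. The covariance of the vector $(\phi_a)$ is block diagonal, so the matrix $(E'\phi_a\phi_{-a'})$ has norm at most $\|E'\phi\|^2+\max_j|c_j|^2$. We may assume $\varepsilon\le1$, since $\|F_2\|\le CB^2$ always. Thus

$$\|E'F_l\|\le CB^3L^4\varepsilon,\qquad l=0,1,2. \tag{10}$$

We next bound the fluctuations. Resampling $s_j$ adds to $\phi$ a combination of at most four characters $\chi_t$, $t\in V$, with coefficients of modulus at most $|c_j|$. Up to an error of norm $C|c_j|^2$, the change in $F_l$ is the same combination of

$$\partial_tF_0=iq(-t),\qquad \partial_tF_1(a)=iq(a-t)-i\gamma1_{a=t},$$

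$$\partial_tF_2(a,a')=iq(a-a'-t)+\gamma1_{a=t}\phi_{-a'}+\gamma\phi_a1_{a'=-t}.$$

Consequently,

$$\sum_jE_jY_jY_j^*\preceq C\sum_{t\in V}\mu_t\,\partial_tF_l(\partial_tF_l)^*+CB^4\varepsilon^2I,$$

where $\mu_t=|c_j|^2(1_{t=\pm a_j}+1/m)$ for $t$ belonging to block $j$. These weights satisfy $\sum_t\mu_t\le4B^2$ and $\Delta\max_t\mu_t\le2B^2\varepsilon^2$.

Since $\sum_d|q(d)|^2=1$, we get $v(F_0)\le CB^2\varepsilon$. The identity

$$\|\partial_tF_1\|^2=|F_0|^2+\sum_{a\ne t}|q(a-t)|^2$$

bounds $\sum_jE_j\|Y_j\|^2$ in the same way, and gives $v(F_1)\le C(B|F_0|+B^2\varepsilon)$.

For $F_2$, take a unit vector $h\in\mathbb C^V$ and put $y(d)=\sum_a\bar h_aq(a-d)$. Multiplication by $e^{i\phi}$ is unitary, so $\sum_d|y(d)|^2=1$. Column $-t$ of $\partial_tF_2$ has entries $iF_1(a)+\gamma\phi_t1_{a=t}$. Separating this column, we obtain

$$\|h^*\partial_tF_2\|^2\le2\|F_1\|^2+2|h_t|^2\|\phi\|^2+2\sum_{a'\ne-t}|y(a'+t)|^2.$$

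Each nonzero $d$ equals $a'+t$ for at most $\Delta$ pairs. The sum over $t$ with weights $\mu_t$ is therefore at most $C(B^2\|F_1\|^2+B^4\varepsilon^2)$. The two norms in (9) coincide for $F_2$, because $F_2(a,a')=F_2(-a',-a)$. Hence $v(F_2)\le C(B\|F_1\|+B^2\varepsilon)$.

By (9) and (10), applied conditionally on the window,

$$[F_0]\le CB^3L^4\varepsilon,\qquad [F_{l+1}]\le CB^3L^4\varepsilon+CB\sqrt L\,[F_l]\quad(l=0,1).$$

The lemma follows. ■

**Theorem III.1.** *For every $a>0$, the following holds if $C_0$ and $n$ are large enough in terms of $a$. Assume (2), and fix $v\in\mathbb R^k$ with $\|v\|\le2$ and $\max_j|v_j|\le L/\sqrt k$. Then $D(v)\le L^{-a}$ with probability at least $1-L^{-a}$ over the locations.*

*Proof:* Outside an event of probability $C/n$, the locations are good and the window satisfies Lemma III.1(i) and (ii). For such a window, $\Delta/k\le C(m^2p+L/k)$.

For $\xi\in\mathbb C^2=\mathbb R^4$, let $F_2^\xi$ correspond to $c=\bar\xi_1x+\bar\xi_2v$, and put

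$$Z=\int\|F_2^\xi\|(1+|\xi|)^{-10}\,d\xi.$$

Lemma III.2 with $B=3(1+|\xi|)$ gives $E'Z\le CL^5\varepsilon$.

Replacing the functions $\chi_{a_j}$ by independent standard complex Gaussians, and $\chi_{-a_j}$ by their conjugates, preserves inner products. Centered, jointly Gaussian real variables satisfy

$$E\,ff'e^{i\phi}=e^{-\|\phi\|^2/2}\big(\langle f,f'\rangle-\langle f,\phi\rangle\langle\phi,f'\rangle\big).$$

Here $\|\phi\|^2=\|c\|^2/2$. So for real $f,f'$ in the span of the $\chi_{\pm a_j}$, the mean of $ff'e^{i\phi}$ over $(\omega,\theta)$ differs from its Gaussian counterpart by exactly $\langle f,F_2f'\rangle$.

By equivariance, $A^*HA$ is unchanged if the rows of $A$ are multiplied by $e^{i\theta}$ and the result is averaged over $\theta$. Take $f,f'$ to be the real or imaginary parts of $e^{i\theta}Ah$ and $e^{i\theta}Ah'$ for unit vectors $h,h'$. If $H$ is smooth and compactly supported, Fourier inversion bounds the norm in (7) by

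$$CZ\sup_\xi\,(1+|\xi|)^{10}\|\widehat H(\xi)\|.$$

Now let $\|H\|_{BL}\le1$. Convolve $H$ with a radial mollifier of radius $\beta<1$, and multiply by a radial cutoff equal to one on the ball of radius $1/\beta$ and supported in twice that ball. The result is equivariant, and the supremum above is at most $C\beta^{-14}$ for it. It differs from $H$ by at most $\beta$ inside the first ball. The fraction of frequencies outside that ball is at most $5\beta^2$, as is the corresponding Gaussian probability. By (6) and Hölder's inequality,

$$D(v)\le C\big(\beta^{-14}Z+L^4\beta+p\big).$$

Choose $\beta=L^{-a-5}$, then take $m$ to be a sufficiently large power of $L$ (rounded up), and then take $C_0$ large. This makes $\varepsilon$ smaller than any prescribed power of $1/L$. Markov's inequality for $Z$ completes the proof. ■

## IV. Error Reduction for Robust Recovery

The Gaussian counterpart of the ER map is $\bar T(u)=E\,G^T\Psi_0(|Gx|,Gu)$. For a unit vector $u$ with $\alpha=\langle u,x\rangle$, it is shown in the Appendix that

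$$\bar T(u)=\lambda u+\kappa\alpha x,\qquad \tfrac12\le\lambda\le\tfrac\pi4,\qquad\tfrac\pi8\le\kappa\le\tfrac12. \tag{11}$$

Here $\lambda$ and $\kappa$ are functions of $\alpha^2$. They are smooth near zero, where they equal $\pi/4$ and $\pi/8$. In particular, $\kappa\ge\lambda/2$ for all $\alpha$.

In this section the locations are good and $b$ is admissible. Fix

$$\sigma=L^{-15},\qquad r=\sigma^4,\qquad\rho=r^7,\qquad\delta=\rho^2,$$

and take $C_0$ so large that $\nu+\sqrt p\le\delta$.

The magnitude $b_0$ may be as large as $\sqrt k+L$, so we treat it separately. Let $b^\circ$ be $b$ with $b_0$ replaced by zero. Then $0\le b^\circ\le2L$ and $\|b^\circ-|z|\|\le\delta$. For unit $u$, define

$$R_\tau(u)=A^*\Psi_\tau(b^\circ,Au)-\bar T(u).$$

Then $T_\tau(u)$ equals $\bar T(u)+R_\tau(u)$ plus the term of frequency zero, whose norm is at most $b_0\sqrt k/n\le2p$.

### A. Analysis of a Single Iteration

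Call a unit vector $u$ *$\tau$-regular* if

$$\operatorname{avg}1\{|Au|\le s\}\le L^5s^2\quad\text{for all }s\ge\tau.$$

Let $\Pi_w$ be the projection of $\mathbb R^2$ onto the line perpendicular to $w$. We will use the elementary bound

$$|\Psi_\tau(b,w')-\Psi_\tau(b,w)|\le\frac{2b\,|w'-w|}{\max(|w|,\tau)}. \tag{12}$$

**Lemma IV.1.** *Let $\delta\le s_0\le1$, and let $u$ be a unit vector with $D(u)\le s_0^3$. Then $u$ is $s_0$-regular, and $\|R_\tau(u)\|\le CLs_0$ for $0\le\tau\le s_0$.*

*Proof:* For $s_0\le s\le1$, take $H=f(|w|)I$, where $f$ equals one on $[0,s]$ and decreases linearly to zero at $2s$. The $(1,1)$ entry of $A^*HA$ is $\operatorname{avg}f(|Au|)$. The corresponding Gaussian entry is at most $E(1+|Gu|^2)f(|Gu|)\le Cs^2$. Hence

$$\operatorname{avg}1\{|Au|\le s\}\le Cs^2+s_0^3/s\le Cs^2,$$

which gives regularity.

Next take $H=\min(|z|,2L)I/\max(|w|,s_0)$, so that $\|H\|_{BL}\le CL/s_0^2$. By the bound just proved,

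$$\|\Psi_\tau(b^\circ,Au)-HAu\|\le\delta+CLs_0.$$

Similarly, $\|\bar T(u)-E\,G^THGu\|\le CLs_0$. Finally, $A^*HA$ and $E\,G^THG$ differ by at most $CLs_0$. ■

The next lemma requires regularity of only one of the two points.

**Lemma IV.2.** *Let $p/r\le\tau\le r$ and $0\le\tau'\le\tau$. Let $u$ be $\tau$-regular with $D(u)\le r$. Then every unit vector $u'$ with $\|u'-u\|\le r$ satisfies*

$$\|R_{\tau'}(u')-R_\tau(u)\|\le L^{-4}\|u'-u\|+\zeta,$$

*where $\zeta=0$ if $\tau'=\tau$, and $\zeta=CL^8\tau(\tau+\sqrt p)$ otherwise.*

*Proof:* Put $h=u'-u$, $w=Au$, $y=Ah$ and $J=\{\omega:|w_\omega|<\tau\}$. Write

$$\Psi_{\tau'}(b^\circ,w+y)-\Psi_\tau(b^\circ,w)=f+f',\qquad f'=1_J\cdot(\Psi_{\tau'}-\Psi_\tau)(b^\circ,w+y).$$

The function $f'$ is bounded by $2L$, and vanishes if $\tau'=\tau$. The set $J$ has density at most $L^5\tau^2$. By (5),

$$\|A^*f'\|\le C(L^9\tau^2+p)^{1/2}\|f'\|\le\zeta.$$

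By (12), $|f|\le4L|y|/\max(|w|,\tau)$ at every frequency. We compare $f$ with $Hy$, where

$$H(z,w)=\min(|z|,2L)\,\frac{|w|\,\Pi_w}{\max(|w|,\sigma)^2},\qquad\|H\|_{BL}\le CL/\sigma^2.$$

Let $K$ be the set of frequencies at which $|w|<\sigma$, or $|y|>\sigma^3$, or $|b^\circ-|z||>\sigma^2$. By regularity and Markov's inequality, $K$ has density at most $3L^5\sigma^2$. Outside $K$, Taylor's formula gives $|f-Hy|\le CL\sigma|y|$. Thus $|f-Hy|\le\mu|y|$ everywhere, with

$$\mu=CL\sigma+\frac{CL\,1_K}{\max(|w|,\tau)}.$$

Splitting the range $\tau\le|w|\le\sigma$ dyadically and using regularity, we get $\operatorname{avg}\mu\le CL^6\sigma$. Also $p\max\mu\le CLr$. By (6),

$$\|A^*f-A^*HAh\|\le CL^{10}\sigma\|h\|.$$

Replacing $A^*HA$ by $E\,G^THG$ costs at most $CLr\sigma^{-2}\|h\|$.

It remains to compare $E\,G^THGh$ with $\bar T(u')-\bar T(u)$. If $|Gu|\ge\sigma$, $|Gh|\le\sigma^3$ and $|Gx|\le2L$, the Taylor remainder is again at most $CL\sigma|Gh|$. The complementary event has probability at most $C\sigma^2$, and on it the remainder is at most $3|Gx||Gh|/|Gu|$. Since $E|Gu|^{-3/2}<\infty$, Hölder's inequality bounds the difference by $C(L\sigma+\sigma^{1/2})\|h\|$.

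The three errors sum to at most $CL^{-5}\|h\|\le L^{-4}\|h\|$. ■

**Lemma IV.3.** *If $D(x)\le\delta^3$ and $\|u-x\|\le r$, then $\|T_0(u)-x\|\le\frac35\|u-x\|+\nu$. The same holds with $-x$ in place of $x$.*

*Proof:* Replacing $b$ by $|z|$ changes $T_0(u)$ by at most $\nu$, so assume $b=|z|$. With $y=A(u-x)$, we have $T_0(u)-x=A^*f$, where $f=\Psi_0(|z|,z+y)-z$.

Take $H=\min(1,|z|/\sigma)\Pi_z$. Then $|f-Hy|\le3|y|$ everywhere, and $|f-Hy|\le C\sigma|y|$ when $|z|\ge\sigma$ and $|y|\le\sigma^2$. By Lemma IV.1, the remaining frequencies have density at most $2L^5\sigma^2$. Hence (6) gives

$$\|A^*(f-Hy)\|\le C(L^4\sigma+p)\|u-x\|.$$

Moreover, $A^*HA$ is within $C\delta^3/\sigma$ of $E\,G^THG$, and

$$0\preceq E\,G^THG\preceq E\,G^T\Pi_{Gx}G=\tfrac12(I-xx^T).$$

This proves the bound. The argument for $-x$ is identical. ■

### B. Performance Analysis from a Random Start

Write $v_0=u_0/\sqrt k=\bar{\mathbf 1}+g$, where $g\sim N(0,I/k)$. Call the start *typical* if

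$$D(v_0)\le\delta^4,\qquad1.4\le\|v_0\|\le1.5,\qquad|\langle g,x\rangle|,\ |\langle g,\bar{\mathbf 1}\rangle|\le\frac1{2L}. \tag{13}$$

Let $T$ be the map used in the first $N$ iterations, either $T_0$ or $T_{\sqrt p}$.

**Lemma IV.4.** *For a typical start, $D(x)\le\delta^3$, and for all $t\le N$,*

$$D(\hat u_t)\le\rho,\qquad\|T(\hat u_t)-\bar T(\hat u_t)\|\le\rho/100.$$

*Proof:* Let $P$ be the plane spanned by $x$ and $v_0$. By (13), the distance from $v_0$ to the line $\mathbb Rx$ is at least $1/2$. Every unit vector $u\in P$ is therefore a combination of $x$ and $v_0$ with bounded coefficients. It follows from (7) that $D(u)\le CD(v_0)\le\delta^3$. By Lemma IV.1, $u$ is $\delta$-regular and $\|R_\delta(u)\|\le CL\delta$.

Let $d_t$ be the distance from $\hat u_t$ to $P$, and let $\epsilon_t=\|T(\hat u_t)-\bar T(\hat u_t)\|$. While $d_t\le r/2$, Lemma IV.2 applies with $\tau=\delta$ at the nearest unit vector of $P$. It gives

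$$\epsilon_t\le2L^{-4}d_t+CL\delta.$$

By (11), $\bar T(\hat u_t)$ has distance $\lambda d_t$ from $P$ and norm at least $\lambda$. Hence

$$d_{t+1}\le\frac{\lambda d_t+\epsilon_t}{\lambda-\epsilon_t}\le d_t+8\epsilon_t.$$

Since $d_0=0$ and $N\le4L$, induction gives $d_t\le CL^2\delta$ and $\epsilon_t\le CL\delta$. Finally, (8) gives $D(\hat u_t)\le CL^6\delta\le\rho$. ■

The error allowed by Lemma IV.4 is much larger than $k^{-1/2}$, so it could cancel the initial correlation. To exclude this, we first study Lipschitz perturbations of the matrix

$$M=I+\tfrac12xx^T.$$

Put $\eta=L^{-3}$ and $t_1=\lceil\log_{3/2}\sqrt k\rceil$.

**Lemma IV.5.** *Let $\tilde F:\mathbb R^k\to\mathbb R^k$ be a fixed $\eta$-Lipschitz map. Let $\tilde v_0=v_0$ and $\tilde v_{t+1}=M\tilde v_t+\tilde F(\tilde v_t)$. Then, for $s>0$, $t\le t_1$ and $2\omega\ne0$,*

$$\Pr\{|\langle\tilde v_{t_1},x\rangle|\le s\}\le4s,\qquad\Pr\{|(A\tilde v_t)_\omega|\le s\}\le CLs^2+n^{-2}. \tag{14}$$

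*Proof:* The map $v_0\mapsto\tilde v_t-M^tv_0$ has Lipschitz constant at most

$$(3/2+\eta)^t-(3/2)^t\le\tfrac12(3/2)^t.$$

So $a=\langle\tilde v_t,x\rangle$ increases with slope at least $\frac12(3/2)^t$ as $v_0$ moves in the direction $x$. The coordinate $\alpha=\langle g,x\rangle$ has density at most $\sqrt k$ and is independent of the rest of $g$. This proves the first bound.

For the second bound, consider two trajectories which have the same value of $a$ at time $t$. Write their difference at time $j$ as $\alpha_jx+e_j$ with $e_j\perp x$, and let $m_*$ be its largest norm for $j\le t$. Running the recursion forwards gives $\|e_j-e_0\|\le t\eta m_*$. Running it backwards from $\alpha_t=0$, the inequality $|\alpha_j|\le\frac23(|\alpha_{j+1}|+\eta m_*)$ gives $|\alpha_j|\le2\eta m_*$. Thus $m_*\le2\|e_0\|$, and

$$\|e_t-e_0\|\le2t\eta\|e_0\|. \tag{15}$$

Let $U$ be the row space of $A_\omega(I-xx^T)$. The eigenvalues of $A_\omega A_\omega^T$ are $\frac12(k\pm\sqrt k\,|(A\bar{\mathbf 1})_{2\omega}|)$, and $|A_\omega x|\le L$. Since the locations are good, $U$ is two-dimensional and $|A_\omega e|\ge\frac12\sqrt k\|e\|$ for $e\in U$.

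Condition on the component of $g$ orthogonal to $\mathbb Rx\oplus U$. The remaining coordinates $(\alpha,e)$ have density at most $k^{3/2}$. They lie in the ball of radius $L/\sqrt k$ except with probability $n^{-2}$. Let $\Omega$ be the part of this ball on which $|(A\tilde v_t)_\omega|\le s$.

The map $(\alpha,e)\mapsto(a,e)$ multiplies volume by at least $\frac12(3/2)^t$. On the ball, $a$ ranges over an interval of length at most $C(3/2)^tL/\sqrt k$. For two points of $\Omega$ with the same $a$, (15) and $\|A_\omega\|\le\sqrt k$ give

$$2s\ge|A_\omega e_t|\ge\tfrac13\sqrt k\,\|e_0\|.$$

Each section of the image of $\Omega$ at fixed $a$ therefore has area at most $Cs^2/k$. It follows that $\Omega$ has volume at most $CLs^2k^{-3/2}$, which proves the second bound. ■

**Lemma IV.6.** *Suppose that $T=T_{\sqrt p}$, or that $T=T_0$ and $k\le n^{3/4}L^{-C_0}$. The probability that the start is typical and $|\langle\hat u_t,x\rangle|\le\rho$ for all $t\le t_1$ is at most $C/L^2$.*

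*Proof:* In the first case, put $\tau=\tau'=\sqrt p$. In the second, put $\tau=p/r+n^{-1/2}$ and $\tau'=0$. In both cases $T=T_{\tau'}$ and $\max(p/r,n^{-1/2})\le\tau\le\rho$. The quantity $\zeta$ of Lemma IV.2 is zero in the first case. In the second,

$$\zeta\sqrt k\le CL^8r^{-2}\Big(\frac{k^2}{n^{3/2}}+\frac kn\Big)\le\rho^2 \tag{16}$$

if $C_0$ is large. This is the only use of the exponent $3/4$.

We first construct a Lipschitz substitute for the iteration. Define

$$F_\tau(v)=\tfrac4\pi\|v\|\,T_\tau(v)-Mv.$$

The sequence $v_{t+1}=Mv_t+F_{\tau'}(v_t)$ satisfies $\hat v_t=\hat u_t$. Let $\mathcal G$ be the set of all $v$ such that $\hat v$ is $\tau$-regular and

$$1\le\|v\|\le2,\qquad|\langle v,x\rangle|\le3\rho,\qquad\langle v,\bar{\mathbf 1}\rangle\ge\tfrac12,\qquad D(\hat v)\le L^5\rho.$$

This set does not depend on the start.

By (11), the map $v\mapsto\frac4\pi\|v\|\bar T(\hat v)-Mv$ has norm at most $C\rho^2$ and derivative at most $C\rho$ on the region $\frac12\le\|v\|\le3$, $|\langle v,x\rangle|\le3\rho$. Within distance $r$ of $\mathcal G$, the term of frequency zero in both $T_\tau$ and $T_{\tau'}$ is the constant vector $(b_0\sqrt k/n)\bar{\mathbf 1}$. On $\mathcal G$, Lemma IV.1 gives $\|R_\tau(\hat v)\|\le CL(L^5\rho)^{1/3}\le r^2$, and so $\|F_\tau(v)\|\le Cr^2$.

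Let $v\in\mathcal G$, $\|v'-v\|\le r/2$ and $|\langle v',x\rangle|\le3\rho$. The preceding facts and Lemma IV.2 imply

$$\|F_\tau(v')-F_\tau(v)\|\le\eta\|v'-v\|,\qquad\|F_{\tau'}(v')-F_\tau(v)\|\le\eta\|v'-v\|+C\zeta. \tag{17}$$

For points of $\mathcal G$ more than $r/2$ apart, the first inequality follows from $\|F_\tau\|\le Cr^2$. Hence $F_\tau$ is $\eta$-Lipschitz on $\mathcal G$. Kirszbraun's theorem [18] states that a Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^k$ extends to all of $\mathbb R^k$ with the same constant. Let $\tilde F$ be such an extension, and define $\tilde v_t$ as in Lemma IV.5.

At most eight frequencies satisfy $2\omega=0$. By (14), for $s\ge\tau$,

$$E\operatorname{avg}1\{|A\tilde v_t|\le4s\}\le CLs^2.$$

Apply Markov's inequality for each $t\le t_1$ and each dyadic multiple $s\le1$ of $\tau$. There are at most $CL^2$ such pairs. Except with probability $C/L^2$, we obtain

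$$\operatorname{avg}1\{|A\tilde v_t|\le2s\}\le L^5s^2\quad\text{for all }s\ge\tau,\ t\le t_1. \tag{18}$$

Now suppose that (18) and the event in the statement both hold. By Lemma IV.4, $\|v_{t+1}-v_t\|\le C\rho$ for $t<t_1$. Therefore, for $t\le t_1$,

$$1.3\le\|v_t\|\le1.6,\qquad\langle v_t,\bar{\mathbf 1}\rangle\ge0.9,\qquad|\langle v_t,x\rangle|\le2\rho.$$

If $\|v_t-\tilde v_t\|\le\rho$, then $\tilde v_t\in\mathcal G$. Indeed, regularity follows from (18), and the discrepancy bound follows from Lemma IV.4 and (8). In that case $\tilde F(\tilde v_t)=F_\tau(\tilde v_t)$, and (17) gives

$$\|v_{t+1}-\tilde v_{t+1}\|\le(3/2+\eta)\|v_t-\tilde v_t\|+C\zeta.$$

By induction and (16), $\|v_t-\tilde v_t\|\le C\zeta(3/2)^t\le\rho$ for all $t\le t_1$. In particular $|\langle\tilde v_{t_1},x\rangle|\le3\rho$. By (14), this has probability at most $12\rho$. ■

**Theorem IV.1.** *There are absolute constants $C_0$ and $n_0$ with the following property. Let $n\ge n_0$, $L\ge\log n$ and $L^{C_0}\le k\le nL^{-C_0}$. Fix a unit vector $x\in\mathbb R^k$ with $\max_j|x_j|\le L/\sqrt k$, and place its entries at uniformly random distinct locations. Suppose that one of the following holds:*

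*(a) the algorithm is ER and $k\le n^{3/4}L^{-C_0}$;*

*(b) the algorithm is ER and $|\sum_jx_j|\ge\sqrt k/L$, which is automatic if $x\ge0$;*

*(c) the algorithm is guarded ER.*

*Then, with probability at least $1-1/L$ over the locations, the following is true for every $b\ge0$ satisfying (3). With probability at least $1-1/L$ over a start with independent $N(1,1)$ entries, there is an $x'\in\{x,-x\}$ such that*

$$\|u_t-x'\|\le\Big(\frac35\Big)^{t-N}+\frac52\,\nu\qquad\text{for all }t>N=\lceil3\log n\rceil.$$

*Proof:* Apply Theorem III.1 conditionally on $v_0$, with $L^{-a}=\delta^4$. Together with Gaussian tail bounds, it shows that (13) fails with joint probability at most $L^{-3}$. By Markov's inequality and Lemma III.1, with probability at least $1-1/L$ the locations are good and the conditional probability of a typical start is at least $1-1/(2L)$. This event does not involve $b$. Fix such locations and an admissible $b$.

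In cases (a) and (c), Lemma IV.6 shows that, with probability at least $1-1/L$, the start is typical and $|\langle\hat u_t,x\rangle|\ge\rho$ for some $t\le t_1$. In case (b), every typical start has this property at $t=0$, by (13). If $x\ge0$, the condition in (b) follows from $1=\sum_jx_j^2\le(L/\sqrt k)\sum_jx_j$.

Put $\alpha_t=|\langle\hat u_t,x\rangle|$ and $\beta_t=\sqrt{1-\alpha_t^2}$. If $t<N$ and $\alpha_t\ge\rho$, then (11) and Lemma IV.4 give

$$\frac{\beta_{t+1}}{\alpha_{t+1}}\le\frac{\lambda\beta_t+\rho/100}{(\lambda+\kappa)\alpha_t-\rho/100}\le0.7\,\frac{\max(\beta_t,\rho)}{\alpha_t}.$$

Thus $\beta_t$ falls to $\rho$ or below within $6\log(1/\rho)+1\le\log n$ further steps, and stays there until time $N$. Since $t_1+\log n\le N$, we have $\|\hat u_N-x'\|\le2\rho$ for some $x'\in\{x,-x\}$.

From time $N$ onwards the map is $T_0$, and $T_0(u_N)=T_0(\hat u_N)$. Lemma IV.3 now applies at every step, because $\nu\le2r/5$. Summing the geometric series gives the bound. ■

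## V. Stagnation and Concluding Remarks

One might hope to deduce convergence from the absence of traps. The next theorem shows that traps exist, even in the range considered in [13]. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^k$, and keep the parameters of Section IV.

**Theorem V.1.** *Assume (2), $k\le\sqrt n\,L^{-C_0}$ and $b=|z|$. With probability at least $1-1/L$ over the locations, $T_0$ maps the cone*

$$\{c(\mathbf e_1+h):c>0,\ h\perp\mathbf e_1,\ \|h\|\le r\}$$

*into itself. From any start in this cone, $|\langle\hat u_t,x\rangle|\le2r$ for all $t$.*

*Proof:* By Section III, we may assume that the locations are good and $D(x)\le\delta^3$. Replace $b$ by $b^*=\min(|z|,L)$, which changes $T_0$ by at most $p$. Since $E|Gx|=\sqrt\pi/2$ and $E|Gx|^3=3\sqrt\pi/4$,

$$\|A^*b^*A-\tfrac{\sqrt\pi}2M\|\le CL\delta^3.$$

The phase of $1+y$ equals $1+i\operatorname{Im}y$ up to an error $C|y|\min(|y|,1)$. Taking $y=\bar\chi_{s_1}Ah$ and using (6), we obtain

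$$T_0(\mathbf e_1+h)=\tfrac{\sqrt\pi}2M\big(\mathbf e_1+\tfrac12h\big)-\tfrac12Kh+O(L^5r^2),$$

where $K_{ij}=\operatorname{Re}\operatorname{avg}b^*\chi_{2s_1-s_i-s_j}$. The first coordinate of this vector is $\sqrt\pi/2+O(r)$.

We claim that the block of $K$ with $i,j\ge2$ has norm at most $2/L$, except with probability $L^{-2}$. Approximate $\min(|\cdot|,L)$ within $1/L$ by a function $f$ whose derivatives of orders zero to three are bounded by $CL^2$. Using $f(z)$ in place of $b^*$ changes $K$ by at most $1/L$ in norm.

For fixed $i,j\ge2$, let $z'$ be $z$ without the terms indexed by $\{1,i,j\}$. Expand $f(z)$ to second order around $z'$, with remainder $CL^5k^{-3/2}$. Each resulting term of $K_{ij}$ is a Fourier coefficient of a function of $z'$ bounded by $CL^2$. Its index is an integer combination of $s_1,s_i,s_j$ with coefficients at most four in modulus. The combination is nontrivial, since a term of order two cannot cancel $2s_1-s_i-s_j$.

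Given the other locations, this index takes each value with probability at most $C/n$. By Parseval's identity, the smoothed block has expected squared Frobenius norm at most $CL^{10}(k^2/n+1/k)$. Markov's inequality proves the claim.

Since $\|M\|=3/2$ and $|x_1|\le L/\sqrt k$, the coordinates of $T_0(\mathbf e_1+h)$ other than the first have norm at most $\frac{\sqrt\pi}2(\frac34+\frac CL)r$. The cone is therefore invariant. Its elements have correlation at most $|x_1|+r\le2r$ with $x$. ■

Theorem IV.1 thus cannot be strengthened to convergence from almost every start. It shows that a random start avoids the traps with high probability, and that accuracy $\epsilon$ is reached from noiseless data with $O(\log(n/\epsilon))$ FFTs.

The results are asymptotic, and the exponent $C_0$ produced by the proofs is large. We have not proved convergence of unmodified ER for signals of negligible mean when $k$ exceeds $n^{3/4}/\mathrm{polylog}(n)$. Sparsity proportional to $n$, contiguous supports and the hybrid input-output algorithm are also outside the scope of these results.

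## VI. Appendix

### A. Proof of Lemma III.1

(i) We use the restricted isometry theorem for bounded orthonormal systems [19], in the form of [20, Theorem 12.31]. Suppose that $m\ge Cs\log^4n$ rows of the character table are drawn independently and uniformly. Then, with probability at least $1-n^{-\log^3n}$, the resulting matrix $\Phi$ satisfies $\|\Phi v\|_2^2\le\frac32m\|v\|_2^2$ for all $s$-sparse $v$.

Take $m=2|W|$. With probability at least $1/2$, the sample contains $|W|$ distinct points, and the first $|W|$ of these form a uniform subset. Deleting rows preserves the upper bound, so it holds for $W$ with at most twice the failure probability. By duality,

$$\sum_{\omega\in J}|f(\omega)|^2\le3|W|\,\|f\|^2\qquad\text{whenever }|J|\le|W|/(CL^4).$$

Splitting an arbitrary $J$ into sets of this size proves (5) for $\mu=1_J$. Integrating over the level sets of $\mu$ proves it in general.

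(ii) First include each point of $\Gamma$ independently with probability $2|W|/n$. For a given equation, at most eight solutions have $s=s'$. The other pairs form a graph on $\Gamma$ of maximum degree two, which is a union of three matchings. The number of selected edges in each matching is binomial with mean at most $2|W|^2/n$. Chernoff's bound and a union bound give the claim with failure probability at most $n^{-2}$. The random set has at least $|W|$ points with probability at least $1/2$, so the claim transfers to $W$ as in (i).

(iii) Reveal $s_1,\dots,s_k$ in order. Since $\sum_s\chi_s(\omega)=0$, the $j$th increment of the Doob martingale of $(Av)_\omega$ has modulus at most $2|v_j|+2\sqrt k/(n-k)$. The squares of these bounds sum to at most $C$. Azuma's inequality gives $\Pr\{|(Av)_\omega|>L\}\le4e^{-L^2/C}\le n^{-2}$, and a union bound completes the proof. ■

### B. The Gaussian Map

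For standard complex Gaussians $Z,Z'$ with correlation $\alpha$, the classical formula for the correlation of their envelopes [21] is

$$E|Z||Z'|=\varphi(\alpha^2),\qquad\varphi(s)=\frac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;s\big)=\frac\pi4\sum_{j\ge0}\binom{1/2}{j}^2s^j.$$

The map $\bar T$ is the gradient of $E|Gx||Gu|=\|u\|\,\varphi(\langle\hat u,x\rangle^2)$. Differentiating gives (11), with

$$\lambda=\varphi(s)-2s\varphi'(s),\qquad\kappa=2\varphi'(s),\qquad s=\alpha^2.$$

The series shows that $\lambda$ decreases from $\pi/4$ and that $\kappa$ increases from $\pi/8$. Gauss's summation formula gives $\varphi(1)=1$ and $\varphi'(1)=1/4$, so both equal $1/2$ at $s=1$.
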